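# A Short Proof of the Maximum Queue Length at the Cavity for Load Balancers with General Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellemans, Kielanski and Van Houdt found a closed formula for the maximum length of the queue at the cavity of the hyperscalable push policy with Poisson probes. Their proof computes the mean length of a renewal cycle, eliminates a residual service time from it, and invokes a comparison theorem for Markov chains.

We derive the formula from a single scalar recursion, obtained by counting the departures since the last probe. The argument holds for i.i.d. positive job sizes with any distribution of mean one, and uses no service phases, residual service times or comparison theorem. Similar counts give the formulas for the water filling and pull policies. As in the original work, all results concern the queue at the cavity. Convergence of the finite system to this queue is not addressed.

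## 1 Introduction

A dispatcher in a large cluster can only occasionally ask a server for its queue length. Under the hyperscalable push policy of van der Boor, Borst and van Leeuwaarden [7], it works with estimates in the meantime. For exponential job sizes, the fixed point of the fluid limit has a bounded queue length, and the bound is explicit. Ying, Srikant and Kang [9] obtained a result of the same kind for batches of jobs assigned by water filling.

Hellemans, Kielanski and Van Houdt [4] treated phase-type (PH) job sizes with the cavity method [1], which replaces the large system by one self-consistent queue. Their central result [4, Theorem 4.3] gives the maximum length of this queue for the push policy. It depends on the job size distribution only through the probability $y$ that a service contains no probe. They remark that their proof extends to general job sizes. Van Houdt [8] later returned to the push policy, to our recollection with non-exponential times between probes. We did not have access to the text of [8], so the comparison below is with [4].

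The proof in [4] has three steps.

1. A special case of the cavity queue is solved with renewal cycles [4, Proposition 4.1]. The mean cycle length involves the phase distribution and mean residual size of a job that is probed in service.
2. An identity for residual times [4, Lemma 4.2] removes these quantities again.
3. A comparison theorem for Markov chains [2] places the general cavity queue between two of the special cases.

Our proof takes none of these steps. We follow the *gap* between the estimated and the actual queue length. Assigning a job does not change the gap, so the general cavity queue is no harder than the special case. We also count only whole services, so no residual time appears.

The formulas for the maximum queue length are those of [4], and our contribution is the proof. Its ingredients are familiar. Observing a queue at departures goes back to Kendall [5]. That an estimate of this kind errs by the number of departures since the last update is also used by Mendelson and Xu [6]. Powers of $y$ arise as probabilities of consecutive unprobed services in [4, Proposition 4.1], and the equality of throughput and busy probability is used in [4, Proposition 4.6].

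Section 2 describes the policies and Section 3 summarizes the results. The main theorem is proved in Section 4. Sections 5 and 6 treat water filling and the pull policy, and Section 7 concludes.

## 2 Model Description

Jobs reach a dispatcher as a Poisson process of rate $\lambda N$, with $\lambda\in[0,1)$. Each of the $N$ servers works at unit speed and serves its jobs one at a time, in order of arrival. Job sizes are independent copies of a random variable $Z>0$ with $E[Z]=1$.

- **Push.** The dispatcher sends each job to a server with the lowest estimated queue length and adds one to that estimate. Each server is probed at Poisson rate $\delta>0$, and a probe replaces the estimate by the true value.
- **Water filling.** Jobs come in large batches. For each batch a random set of servers is probed, and the jobs go one by one to the shortest probed queue. Each server is probed at rate $\delta>0$.
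- **Pull.** Jobs are assigned as for push, but the servers initiate the updates. They do so at rate $\delta_0>0$ while idle, and with probability $\delta_1\in[0,1)$ after each departure.

Each policy has a queue at the cavity, which we take from [4] and define in the corresponding section. This queue has two parameters. We call a pair of parameters *consistent* if the long-run fraction of time $\pi_0$ that the queue is empty equals $1-\lambda$. The *maximum queue length* is the largest length that occurs during a positive fraction of time.

## 3 Main Results

Let $X$ be exponential with rate $\delta$ and independent of $Z$. For the push and water filling policies, put

$$
y=P[Z<X]=E[e^{-\delta Z}]\in(0,1),\qquad \rho=\frac{\lambda}{\delta(1-\lambda)},\qquad B(x)=\frac{y^{-x}-1}{y^{-1}-1}.
$$

The function $B$ is strictly increasing, and $B(n)=\sum_{k=0}^{n-1}y^{-k}$ for integers $n\ge0$. The solution of $B(\tilde m)=\rho$ is

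$$
\tilde m=\frac{\log\left(\frac1y+\left(\frac{\lambda}{\delta(1-\lambda)}-1\right)\frac{1-y}{y}\right)}{\log(1/y)}, \tag{1}
$$

since the argument of the upper logarithm equals $1+\rho(y^{-1}-1)$.

The main theorem (Theorem 4.2) states that the consistent cavity queue of the push policy has maximum length $\lceil\tilde m\rceil$. The reason is that, when the estimate takes the values $m$ and $m+1$, the number $\rho$ is a weighted average of $B(m)$ and $B(m+1)$. Proposition 4.3 shows directly that there is exactly one consistent pair, a fact that [4] takes from the comparison theorem. Theorems 5.1 and 6.1 are the analogous results for the other two policies. We do not consider the resource pooling model of [4].

## 4 Hyperscalable push policy

### 4.1 State transitions

The parameters are an integer $m\ge0$ and a rate $\nu\in[0,\infty)$. The queue has an estimated length $e\in\{m,m+1\}$ and an actual length $q\in\{0,\dots,e\}$. Two Poisson clocks, with rates $\delta$ and $\nu$, run independently of each other and of the job sizes. The state $(q,e)$ changes as follows.

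- A *departure* leads to $(q-1,e)$.
- A *probe*, that is, a ring of the $\delta$-clock, sets both $q$ and $e$ to $\max(q,m)$.
- An *assignment*, that is, a ring of the $\nu$-clock while $e=m$, leads to $(q+1,m+1)$. The $\nu$-clock has no effect while $e=m+1$.

A service in progress is never interrupted. For PH job sizes, adding the service phase gives the Markov chain of [4, Section 4.1].

Observed at departures and at rings that find the server idle, the state is a finite semi-Markov process with finite mean holding times. The state $(0,m)$ can be reached from every state: let the queue drain, probe it, and let it drain again. Long-run rates and time fractions therefore exist and do not depend on the initial state. For PH job sizes they are the stationary rates and probabilities.

Let $p_e$ be the fraction of time spent in $(0,e)$, with $p_e=0$ for $e\notin\{m,m+1\}$. Write $\pi_0=\pi_0(m,\nu)=p_m+p_{m+1}$.

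From $(0,m)$, a probe leads to $(m,m)$. If $\nu=0$, the estimate never leaves $m$. If $\nu>0$, the queue can move on to $(m+1,m+1)$ and then drain to $(0,m+1)$. Hence

$$
p_m>0,\qquad p_{m+1}>0\iff\nu>0,\qquad \text{maximum queue length}=\begin{cases}m&\text{if }\nu=0,\\ m+1&\text{if }\nu>0.\end{cases} \tag{2}
$$

### 4.2 Finding $m$ and $\nu$

**Proposition 4.1.** *For all $m\ge0$ and $\nu\ge0$,*

$$
1-\pi_0=\delta\,\big(p_mB(m)+p_{m+1}B(m+1)\big). \tag{3}
$$

*Proof.* Call $e-q$ the gap. A departure raises it by one, a probe resets it to zero, and an assignment leaves it unchanged. For $g\ge1$, let $d_g$ be the rate of departures that raise the gap to $g$.

After such a departure, either a probe finds the server idle in state $(0,g)$, or the next service starts with gap $g$. The first case occurs at rate $\delta p_g$, so the second occurs at rate $d_g-\delta p_g$. In the second case the gap goes on to $g+1$ exactly when the new service contains no probe. This has probability $y$, independently of the past. Therefore

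$$
d_{g+1}=y\,(d_g-\delta p_g),\qquad g\ge1. \tag{4}
$$

As $d_{m+2}=0$, solving backwards gives $d_g=\delta\sum_{e\ge g}p_e\,y^{g-e}$. The mean job size is one, so the total departure rate equals the fraction of time that the server is busy. Thus

$$
1-\pi_0=\sum_{g\ge1}d_g=\delta\sum_e p_e\sum_{g=1}^{e}y^{g-e}=\delta\sum_e p_eB(e).\qquad\square
$$

**Theorem 4.2** ([4, Theorem 4.3]). *Let $\lambda\in[0,1)$, $\delta>0$ and $Z>0$ with $E[Z]=1$, and define $\tilde m$ by (1). Then*

$$
\pi_0(\lceil\tilde m\rceil,0)\le1-\lambda\le\pi_0(\lfloor\tilde m\rfloor,0).
$$

*If $(m,\nu)$ is consistent, then $m=\lfloor\tilde m\rfloor$ and the maximum queue length is $\lceil\tilde m\rceil$.*

*Proof.* By (2) and (3), $\pi_0(m,0)=1/(1+\delta B(m))$. Since $1-\lambda=1/(1+\delta B(\tilde m))$ and $B$ is increasing, the inequalities follow.

For a consistent pair, dividing (3) by $\delta\pi_0$ gives

$$
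B(\tilde m)=\frac{p_m}{\pi_0}\,B(m)+\frac{p_{m+1}}{\pi_0}\,B(m+1).
$$

The two weights sum to one. By (2), we get $\tilde m=m$ if $\nu=0$, and $m<\tilde m<m+1$ if $\nu>0$. In both cases $m=\lfloor\tilde m\rfloor$, and the maximum queue length in (2) equals $\lceil\tilde m\rceil$. $\square$

We make two observations.

1. The sum $B(m)$ has a classical meaning. For $\nu=0$ and $m\ge1$, a busy period serves its first job and then lasts until $m-1$ services in a row contain no probe. In coin tossing with success probability $y$, the mean wait for such a run is $y^{-1}+\dots+y^{-(m-1)}$ [3, Section XIII.7]. So $B(m)$ is the mean number of jobs in a busy period.
2. The maximum queue length is the least integer $n$ with $B(n)\ge\rho$. It therefore increases from $n$ to $n+1$ as $\lambda$ passes $\delta B(n)/(1+\delta B(n))$, which is the threshold in [4, Corollary 4.5].

Theorem 4.2 did not require the value of $\nu$. To keep the treatment self-contained, we also show that a consistent $\nu$ exists and is unique. Put $r=(1-\pi_0)/(\delta\pi_0)$, so that consistency means $r=\rho$. Since $B(m+1)-B(m)=y^{-m}$, equation (3) reads

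$$
r+y^{-m}\,p_m/\pi_0=B(m+1). \tag{5}
$$

**Proposition 4.3.** *Under the assumptions of Theorem 4.2, exactly one pair $(m,\nu)$ is consistent.*

*Proof.* We must take $m=\lfloor\tilde m\rfloor$, so $B(m)\le\rho<B(m+1)$.

If $m=0$, the queue cycles through $(0,0)$, $(1,1)$ and $(0,1)$, with mean holding times $1/\nu$, $1$ and $1/\delta$. Hence $r=\nu/(\delta+\nu)$, also when $\nu=0$. This equals $\rho\in[0,1)$ for exactly one $\nu$.

Now let $m\ge1$, and put

$$
w=E[e^{-\nu Z}],\qquad z=E[e^{-(\delta+\nu)Z}],\qquad b=E\big[e^{-\nu(Z-X)}\mathbf 1_{\{X<Z\}}\big].
$$

We first count the departures from state $(m,m)$. Note that only a departure can change the state $(m+1,m+1)$.

- Services started by a probe occur at rate $\delta\pi_0$ and begin in $(m,m)$. They end with a departure from $(m,m)$ exactly when the $\nu$-clock stays silent, which has probability $w$.
- All other services, of total rate $1-\pi_0-\delta\pi_0=\delta\pi_0(r-1)$, begin with a positive gap. Their first probe, if any, thus finds $q\le m$ and leads to $(m,m)$. They end with a departure from $(m,m)$ exactly when this probe occurs and the $\nu$-clock stays silent after it, which has probability $b$.

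The queue enters $(0,m)$ exactly when a departure from $(m,m)$ is followed by $m-1$ services during which neither clock rings. Equating the rates out of and into $(0,m)$ gives

$$
(\delta+\nu)\,p_m=\delta\pi_0\,\big(w+(r-1)b\big)\,z^{m-1}.
$$

Substituting this in (5), we obtain

$$
F(r,\nu):=r+\frac{\delta z^{m-1}\big(w+(r-1)b\big)}{y^m(\delta+\nu)}=B(m+1).
$$

As $F$ is strictly increasing in its first argument, $\nu$ is consistent if and only if $F(\rho,\nu)=B(m+1)$.

The quantities $w$, $z$ and $b$ are positive, continuous and decreasing in $\nu$, and $\rho\ge B(1)=1$. So $F(\rho,\nu)$ is continuous and strictly decreasing in $\nu$, with limit $\rho<B(m+1)$. At $\nu=0$ we have $r=B(m)$, whence $F(\rho,0)\ge F(B(m),0)=B(m+1)$. There is thus exactly one solution. $\square$

*Remark.* In [4], $\nu$ is found by a bisection that computes a stationary distribution at each step. The scalar equation $F(\rho,\nu)=B(m+1)$ can be used instead.

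## 5 Water filling

The parameters of the cavity queue are an integer $m\ge0$ and a probability $c\in[0,1)$ [4, Section 5]. Probes arrive at rate $\delta$. Independently of everything else, a probe is *high* with probability $c$, and then sets the queue length $q$ to $m+1$. Otherwise it sets $q$ to $\max(q,m)$. The empty state can be reached from every state, so long-run rates exist as before.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2, exactly one pair $(m,c)$ is consistent. Its maximum queue length is $\lceil\tilde m\rceil$, with $\tilde m$ as in (1).*

*Proof.* Let $a_k$ be the rate of departures that leave $k$ jobs behind. For $m\ge1$, balance at the empty state gives $a_0=\delta\pi_0$. For $1\le k<m$, a departure leaves $k-1$ jobs exactly when the previous one left $k$ and the service in between contains no probe. Hence $a_{k-1}=ya_k$ (compare [4, Theorem 5.2]). Departures that leave fewer than $m$ jobs therefore have rate $\delta\pi_0B(m)$, which is also true for $m=0$.

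These departures end precisely the services that are not started by a high probe and contain none. So

$$
\delta\pi_0B(m)=(1-\pi_0-c\delta\pi_0)\,E[e^{-c\delta Z}],
$$

and the pair is consistent if and only if

$$
B(\tilde m)=c+B(m)/E[e^{-c\delta Z}].
$$

As $c$ goes from $0$ to $1$, the right side increases strictly and continuously from $B(m)$ to $1+B(m)/y=B(m+1)$. So $m=\lfloor\tilde m\rfloor$, there is exactly one $c$, and $c=0$ if and only if $\tilde m$ is an integer. The maximum queue length is $m$ for $c=0$ and $m+1$ otherwise. $\square$

## 6 Hyperscalable pull policy

The cavity queue is that of Section 4.1, with the probes replaced by updates [4, Section 6]. An update leads to $(m,m)$. Updates occur at rate $\delta_0$ while the server is idle, and with probability $\delta_1$ immediately after each departure. The facts in (2) hold for the same reasons as before.

**Theorem 6.1** (cf. [4, Theorem 6.2]). *Let $\lambda\in[0,1)$, $\delta_0>0$, $\delta_1\in[0,1)$ and $\delta=\lambda\delta_1+(1-\lambda)\delta_0$. For any $Z>0$ with $E[Z]=1$, the conclusions of Theorem 4.2 and Proposition 4.3 hold for the pull policy with*

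$$
\tilde m=\frac{\log(1-\lambda\delta_1/\delta)}{\log(1-\delta_1)}\quad\text{if }\delta_1>0,\qquad\qquad \tilde m=\frac{\lambda}{\delta}\quad\text{if }\delta_1=0.
$$

*Proof.* Take $y=1-\delta_1$ in the definition of $B$, with $B(x)=x$ if $y=1$. Define $d_g$ as before, reading the gap just before a possible update. A fraction $y$ of these departures trigger no update, updates in $(0,g)$ occur at rate $\delta_0p_g$, and no update occurs during a service. Hence $d_{g+1}=yd_g-\delta_0p_g$.

This is (4) with $\delta_0/y$ in place of $\delta$. Make the same replacement in $\rho$ and $r$. Then (3), (5) and the proof of Theorem 4.2 apply unchanged. For $\delta_1>0$, the equation $B(\tilde m)=\rho$ reads $y^{-\tilde m}=\delta/(\delta-\lambda\delta_1)$. For $\delta_1=0$ it reads $\tilde m=\lambda/\delta$.

It remains to find $\nu$. Let $w=E[e^{-\nu Z}]$. After an update, the queue reaches $(0,m)$ before the next update with probability $(yw)^m$. So

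$$
(\delta_0+\nu)\,p_m=\big(\delta_0\pi_0+\delta_1(1-\pi_0)\big)(yw)^m,
$$

where for $m=0$ an update in $(0,0)$ counts as both an exit and an entry. Now (5) becomes

$$
r+\frac{\delta_0\,w^m\,(1+r\delta_1/y)}{\delta_0+\nu}=B(m+1).
$$

The left side is strictly increasing in $r$. For $r\ge0$ it is continuous and strictly decreasing in $\nu$, with limit $r$. These are the only properties of $F$ needed at the end of the proof of Proposition 4.3, so exactly one $\nu$ is consistent. $\square$

## 7 Conclusion and future work

The maximum queue length at the cavity of the push policy follows from the recursion (4) and the equality of throughput and busy probability. The recursion also explains why only $y$ matters. Apart from the mean job size, all that it uses about a service is whether it contains a probe.

The argument relies on Poisson probes. With other probe processes, successive services need not be probed independently, so (4) would have to be modified. It would also be interesting to see whether the gap helps in proving that the $N$-server system converges to the queue at the cavity, as conjectured in [4].
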